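# Exact optimal designs for stepped-wedge trials with time-varying effects

Claude

*Autonomous unpublished manuscript*

## Abstract

When the effect of an intervention depends on exposure time, the conventional analysis of a stepped-wedge trial is biased, and the unbiased analysis is considered expensive. Designs that reduce this expense have so far been found by numerical search. We solve the design problem exactly under the Hussey–Hughes model when the number of participants sampled in each cluster-period can be chosen. For the time-averaged effect and a broad class of rollouts, the minimum variance is an elementary function of the mean exposure of the target and the variance of the start times. Under Gaussian errors, neither nonlinear estimation nor adaptive sampling lowers the worst-case error. With a single wait-listed sequence, the optimal unbiased estimator has less than 7/8 of the variance of the biased conventional estimator in a standard wedge, for every trial length and correlation. We also determine the exact cost of omitting the wait-list, and the whole frontier between precision and the adequacy radius of Halkiewicz and Alexeev. We exhibit a staggered design with equal cluster sizes in which the conventional analysis is itself unbiased. For an arbitrary weighted average of exposure effects, the optimal variance is governed by a fractional bin-packing number.

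## 1 Introduction

The immediate-treatment (IT) model of Hussey and Hughes (2007) gives every treated cluster-period the same effect. If the effect changes with time since implementation, the IT estimator can miss the time-averaged treatment effect (TATE) badly. The exposure-time-indicator (ETI) model removes this bias (Kenny et al., 2022), but in common designs it needs roughly 2.5 to 3 times as many participants (Kenny et al., 2025).

How much of that cost is unavoidable? Lee and Cheung (2024) compared four fixed designs. Halkiewicz and Alexeev (2026) introduced the adequacy radius, which measures how much heterogeneity an analysis tolerates, and defined a robustness–precision frontier. They searched numerically over rollouts with a wait-list. Across their scenarios, the best ETI variance was 1.02 to 1.41 times the IT variance of a standard wedge. They left the characterisation of optimal designs open and listed unequal cluster sizes among the cases not covered.

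The analytical design literature mostly assumes a constant effect. It covers the allocation of clusters (Girling and Hemming, 2016), the allocation of observations (Girling and Watson, 2025), and incomplete or staircase designs (Hooper and Girling, 2026; Pain and Singh, 2026). Xiong et al. (2024) allow lagged effects in fully observed panels, with a trace criterion. Watson et al. (2023) review numerical methods.

We optimise the rollout, the sampling and the analysis together, for an unrestricted effect curve. The results are these.

1. *The minimum variance has a closed form.* It is exact for finite numbers of clusters and periods and for every intracluster correlation (Theorem 1). Under a rollout capacity, the best schedule using every step maximises the variance of the start times (Corollary 1).
2. *Optimal sampling more than repays the cost of robustness.* With one wait-listed sequence, the cost ratio above is always below 7/8 (Corollary 2).
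3. *Completing the rollout has an exact price.* With fixed cluster effects it is a factor of 1.64 at five periods, and it tends to one in long trials (Theorem 2).
4. *The robustness–precision frontier is explicit* (Theorem 3). A simple staggered design also gives the IT analysis an infinite adequacy radius (Theorem 4).
5. *General targets lead to bin packing.* With fixed cluster effects, the smallest design effect is $(1+\beta)^2$, where $\beta$ is the fractional number of trial-length bins needed to pack the target's exposure times (Theorem 5).

Several tools are borrowed. The lower bounds are duality arguments in the tradition of Elfving (1952). Sampling in proportion to an estimator's absolute coefficients underlies Girling's algorithm (Watson et al., 2023; Girling and Watson, 2025). The main construction uses a coupling theorem that Pebody (2018) proved for tri-coloured sum-free sets; Wang and Wang (2016) give a continuous counterpart. The packing programme is that of Gilmore and Gomory (1961). Its dual functions and perfect packings are classical (Lueker, 1983; Coffman et al., 2000). The design of Theorem 4 is built from the dog-leg designs of Hooper and Bourke (2014, 2015).

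Section 2 sets up the problem, Sections 3–6 state the results, and Sections 7 and 8 illustrate and discuss them. All proofs are in Appendix A.

**Organising idea.** A treated observation at exposure $e$ corresponds to a time interval of length $e$. Its control can come from a cluster that is about to cross over, and that cluster can then supply the next treated observation. When intervals are joined end to end in this way, the intermediate cluster effects cancel. Designing the trial amounts to arranging intervals of prescribed lengths.

## 2 Designs, model and estimands

### 2.1 Designs

There are $G$ clusters and $T=L+1$ periods $t=0,\dots,L$, with $L\ge2$. Cluster $c$ belongs to sequence $g(c)\in\{0,\dots,L\}$, its *last control period*. In a period $t>g$, sequence $g$ is treated and has exposure $t-g$. Period 0 is a common baseline, and sequence $L$ is the wait-list.

A *rollout* specifies the number $n_g$ of clusters in each sequence. Write
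$$\bar g=\frac1G\sum_c g(c),\qquad v=\frac1G\sum_c\{g(c)-\bar g\}^2,$$
and assume $v>0$. Call the rollout *regular* if every $n_g\ge1$ and $n_g(\bar g-g)$ is nonincreasing in $g$. For example, a balanced wedge with a wait-list at least as large as one step is regular.

A *sampling plan* assigns $m_{ct}\ge0$ participants to cluster $c$ in period $t$, with total $N$. A *design* is a rollout together with a sampling plan. Cluster counts are integers and cell sizes are real. Rounding the cell sizes up adds at most $GT$ participants and does not increase the variance.

### 2.2 Model and estimand

Sampling is cross-sectional. A participant in cell $(c,t)$ has outcome
$$Y=\mu_t+\alpha_c+\theta_{t-g(c)}\mathbf 1\{t>g(c)\}+\varepsilon .$$
The parameters $\mu_t$ and $\theta_1,\dots,\theta_L$ are unrestricted. The errors and cluster effects are independent and centred, with variances $\sigma^2$ and $\sigma_\alpha^2$. Put
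$$k=\frac{N\sigma_\alpha^2}{G\sigma^2}\in(0,\infty],\qquad R=\frac{k}{1+k}.$$
Thus $R$ is the cluster-mean correlation, and $k=T\phi$ in the notation of Halkiewicz and Alexeev. The value $k=\infty$ denotes fixed cluster effects.

A *target* is a probability vector $W=(W_1,\dots,W_L)$. Its estimand is $W^\top\theta$ and its *mean exposure* is $\bar e=\sum_e eW_e$. TATE has $W=u=L^{-1}\mathbf 1$ and $\bar e=(L+1)/2$. Nonincreasing targets include TATE over any initial range of exposures and every geometrically discounted average.

### 2.3 Analyses and design effects

Consider a linear estimator $\sum_{c,t}a_{ct}\bar Y_{ct}$, where $\bar Y_{ct}$ is a cell mean and $a_{ct}=0$ in empty cells. Let $r_c=\sum_ta_{ct}$. The estimator is *period-invariant* if $\sum_ca_{ct}=0$ for all $t$. When $k=\infty$ we also require every $r_c=0$.

Its *exposure weight* $W_e$ is the sum of $a_{ct}$ over the cells with exposure $e$. The estimator is unbiased for $W^\top\theta$ exactly when it is period-invariant with exposure weights $W$. In a given design, the best such estimator is generalised least squares (GLS) in the ETI model.

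The *design effect* is the variance divided by $4\sigma^2/N$:
$$D=\frac N4\sum_{c,t}\frac{a_{ct}^2}{m_{ct}}+\frac{kG}4\sum_cr_c^2, \tag{1}$$
with $0/0=\infty\cdot0=0$.

Our benchmark is the *standard wedge*, which has $L$ equal steps, no wait-list and equal cell sizes. By the formula of Hussey and Hughes (2007), its IT-GLS estimator has
$$D_{\rm IT}(L,k)=\frac{3L(L+1)}{(L-1)(2L+2-LR)}. \tag{2}$$

## 3 The minimum variance

### 3.1 Optimal sampling

For $\beta>0$ and $K\in(0,\infty]$, define
$$\Psi_K(\beta)=\begin{cases}1+K\beta^2,&K\beta\le1,\\[4pt] \dfrac{K}{1+K}(1+\beta)^2,&K\beta\ge1,\end{cases}\qquad s_K(\beta)=\frac{(K\beta-1)_+}{K+1},$$
with $\Psi_\infty(\beta)=(1+\beta)^2$ and $s_\infty(\beta)=\beta$. The function $\Psi$ is increasing in both arguments.

**Theorem 1 (Minimum variance).** *Fix a rollout and a target $W$. Let $K=kL^2/(4v)$ and $s=s_K(\bar e/L)$.*

*(i) For every sampling plan, every linear unbiased estimator of $W^\top\theta$ satisfies*
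$$D\ge\Psi_K(\bar e/L).$$

*(ii) If $W$ is nonincreasing and the rollout is regular, some sampling plan attains this bound. When $k=\infty$, regularity can be replaced by $n_g\ge1$ for all $g$.*

*(iii) Every plan that attains the bound samples half of its participants in their cluster's last control period. It samples a share $1/(2+2s)$ in treated cells and the remaining share $s/(2+2s)$ from the wait-list at baseline.*

The rollout therefore matters only through $v$, and the target only through $\bar e$. For TATE with fixed cluster effects, the minimum is
$$D=\Big(\frac{3L+1}{2L}\Big)^2,$$
which tends to $9/4$. The biased benchmark (2) tends to 3. A balanced two-arm difference-in-differences trial has $D=4$.

Two lemmas drive the proof. The first supplies all our lower bounds.

**Lemma 1 (Certificates).** *Suppose that the numbers*
$$x_{gt}=U_g-V_t+y_{t-g}\mathbf 1\{t>g\}$$
*lie in $[0,1]$ for every period $t$ and every sequence $g$ in use. Let $v_U$ be the variance of $U_{g(c)}$ over clusters. For every sampling plan, a period-invariant estimator whose exposure weights satisfy $W^\top y\ge0$ has*
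$$D\ge\frac{(W^\top y)^2}{1+4v_U/k}.$$
*The individual weights $W_e$ may be negative.*

The second lemma arranges intervals. Think of $f(g,t)$ as the mass of intervals running from $g$ to $t$.

**Lemma 2 (Placing intervals).** *Let $\ell\ge1$, $W_1\ge\dots\ge W_\ell\ge0$ and $d_0\ge\dots\ge d_\ell$. Suppose that*
$$\sum_gd_g=0,\qquad-\sum_gg\,d_g=\sum_eeW_e .$$
*Then there are numbers $f(g,t)\ge0$, $0\le g<t\le\ell$, such that for all $e$ and $g$,*
$$\sum_jf(j,j+e)=W_e,\qquad \sum_{t>g}f(g,t)-\sum_{j<g}f(j,g)=d_g. \tag{3}$$

An optimal plan can be read off any nonnegative solution of the linear system (3), with the vector $d$ given in the proof of Theorem 1.

The bound also holds beyond linear estimators and fixed plans.

**Proposition 1 (Arbitrary procedures).** *Suppose the errors and random cluster effects are Gaussian. Fix the rollout, and allow the cell of each of the $N$ participants to be chosen using earlier outcomes. Put $V_*=4\sigma^2\Psi_K(\bar e/L)/N$.*

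*Every estimator of $W^\top\theta$ has worst-case mean squared error at least $V_*$. For each $\delta>0$, every level-$\alpha$ test of $W^\top\theta=0$ has power at most $\Phi(\delta/\sqrt{V_*}-z_{1-\alpha})$ at some parameter with $W^\top\theta=\delta$. The same statements hold for the lower bounds of Theorems 2 and 5.*

### 3.2 Optimal rollouts and the cost of robust analysis

**Corollary 1 (Rollout capacity).** *Consider the rollouts of $G$ clusters with $1\le n_g\le C$ for $g<L$ and $1\le n_L\le C'$, where $C'\ge C$. Any such rollout that maximises $v$ is regular. With its optimal plan, it minimises $D$ over all these rollouts and all plans, for every $k$ and every nonincreasing target.*

Choosing the rollout thus needs no planning value of the correlation. The optimal sampling plan does depend on $k$.

**Corollary 2 (Cost of robustness).** *Allocate clusters equally to the $T$ sequences, so that a share $1/T$ is wait-listed. For every $L\ge2$ and every $k$, the optimally sampled ETI estimator of TATE has*
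$$D<\tfrac78\,D_{\rm IT}(L,k).$$

## 4 Complete designs

Call a rollout *complete* if $n_L=0$. Halkiewicz and Alexeev observed that the final period then has zero net treated weight. The next theorem gives the resulting loss of precision.

**Theorem 2 (Complete rollouts).** *Fix a complete rollout and a target. Put*
$$\ell=L-1,\qquad w=W_L,\qquad K^\circ=\frac{k\ell^2}{4v},\qquad\beta^\circ=\frac{\bar e}{\ell(1+w)}.$$

*(i) Every sampling plan and linear unbiased estimator has $D\ge(1+w)^2\Psi_{K^\circ}(\beta^\circ)$.*

*(ii) The bound is attained if $W$ is nonincreasing, $(n_0,\dots,n_\ell)$ is regular, and $(1+w)s_{K^\circ}(\beta^\circ)\ge w$.*

*(iii) For TATE, $L$ equal steps and $k\ge2$, the minimum over sampling plans is*
$$D=\frac{K^\circ}{1+K^\circ}\left\{\frac{(L+1)(3L-2)}{2L(L-1)}\right\}^2,\qquad K^\circ=\frac{3k(L-1)}{L+1}.$$

With fixed cluster effects, the bounds do not depend on $v$. The best complete design for TATE then has exactly
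$$\left\{\frac{(L+1)(3L-2)}{(L-1)(3L+1)}\right\}^2=1+\frac2L+O(L^{-2})$$
times the variance of the best unrestricted design. This factor is 1.64 at $T=5$ and 1.39 at $T=7$. Once sampling is optimised, a wait-list matters mainly in short trials.

## 5 Robustness and precision

### 5.1 The frontier

For exposure weights summing to one, let $\Gamma=\sqrt L\,\lVert W-u\rVert_2$. This is the worst-case bias for TATE per unit of root-mean-square variation in $\theta$. With the conventions of Halkiewicz and Alexeev, the relative adequacy radius is $\kappa^*=0.2329/\Gamma$. They proved that the minimum variance subject to $\Gamma\le\gamma$ is convex in $\gamma$ for a fixed design. We compute its minimum over sampling plans.

For $0<\gamma\le\sqrt{L-1}$, let $W^\gamma$ be a probability vector with
$$W^\gamma_e\propto(\zeta-e)_+,$$
where $\zeta\ge2$ is chosen so that $\Gamma=\gamma$. Such a $\zeta$ exists by continuity, since $\Gamma=\sqrt{L-1}$ at $\zeta=2$ and $\Gamma\to0$ as $\zeta\to\infty$. Set $W^0=u$, and $W^\gamma=(1,0,\dots,0)$ for $\gamma>\sqrt{L-1}$. Let $\bar e_\gamma$ be the mean exposure of $W^\gamma$.

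**Theorem 3 (Exact frontier).** *Fix a regular rollout and let $K=kL^2/(4v)$. Over all sampling plans and all period-invariant estimators with $\mathbf 1^\top W=1$ and $\Gamma\le\gamma$,*
$$\min D=\Psi_K(\bar e_\gamma/L).$$
*The minimum is attained with exposure weights $W^\gamma$. If $\gamma^2\le(L+1)/\{3(L-1)\}$, then*
$$\bar e_\gamma=\frac{L+1}2-\gamma\sqrt{\frac{L^2-1}{12}}.$$

The minimisation allows negative exposure weights, but they are not needed at any point of the frontier. The rollout of Corollary 1 is optimal in its class along the whole frontier.

### 5.2 A staggered design with infinite radius

The plans above usually have unequal cluster totals. The following design has equal totals and needs only the conventional analysis.

Let $H=L-1$, and let the target be $\tau_H=H^{-1}\sum_{e\le H}\theta_e$. Take $G$ divisible by $3H$. Each cluster contributes $N/G$ participants in two equal halves.

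| Arm (one third of clusters each) | Sequence | First half | Second half |
|---|---|---|---|
| Early | $0$ | period 0 | evenly over periods $1,\dots,H$ |
| Stepped | $g=1,\dots,H$, equally | period $g$ | period $L$ |
| Wait-list | $L$ | period 0 | period $L$ |

Call this the *dog-leg wedge*. It uses one more period than a standard wedge with the same exposure horizon.

**Theorem 4 (An unbiased IT analysis).** *In the dog-leg wedge:*

*(i) For every working value of $k$, the IT-GLS estimator is unbiased for $\tau_H$ under every effect curve. Its adequacy radius for $\tau_H$ is infinite.*

*(ii) With the correct working value, for every $L'\ge2$,*
$$D=\frac{3(3k+4)}{4(k+2)}<\Big(1-\frac R4\Big)D_{\rm IT}(L',k).$$

*(iii) With fixed cluster effects $D=9/4$, and no design with $L+1$ periods has a more precise linear unbiased estimator of $\tau_H$.*

## 6 General targets

Long-term effects and averages after a washout are not nonincreasing targets. For these, the mean exposure is replaced by a packing number.

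A *pattern* is a vector $\pi$ of nonnegative integers with $\sum_ee\pi_e\le L$. It describes a bin of length $L$ holding $\pi_e$ items of length $e$. The *fractional packing number* of $W$ is
$$\beta(W)=\min\Big\{\sum_\pi z_\pi:\ z_\pi\ge0,\ \sum_\pi z_\pi\pi=W\Big\}.$$

**Theorem 5 (Packing law).** *Let $W$ be any target.*

*(i) Every design and linear unbiased estimator has $D\ge\Psi_k(\beta(W))$.*

*(ii) If $G>L$, some design has*
$$D\le\Big\{1+\frac{(1-R)L}{G-L}\Big\}\Psi_k(\beta(W)).$$
*In particular, with fixed cluster effects the minimum over all designs is exactly $\{1+\beta(W)\}^2$.*

*(iii) With fixed cluster effects and rational $W$, this minimum is attained, for a suitable $G$, with exactly two observations per cluster, taken in different periods.*

In part (iii), an observation may itself be the mean of a fixed-size sample taken at one visit. The fixed-effects law therefore also holds under nested-exchangeable correlation when the budget counts such visits.

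**Corollary 3 (Common targets).**

*(i) If $W$ is nonincreasing, then $\beta(W)=\bar e/L$.*

*(ii) For the point effect $\theta_e$, $\beta=1/\lfloor L/e\rfloor$.*

*(iii) For the average of $\theta_j,\dots,\theta_L$, $\beta=\min\big\{1,\frac{L+1}{2(L-j+1)}\big\}$.*

*(iv) $\beta(W)=1$ exactly when $W$ is supported on exposures longer than $L/2$. In that case, for even $G$, a parallel trial with suitably sampled baseline is optimal among all designs.*

Optimal baseline sampling within the class of parallel trials was studied by Copas and Hooper (2020).

## 7 Illustration

Table 1 gives an optimal estimator of TATE for five periods and fixed cluster effects. Its rows and columns sum to zero, and each exposure has weight $2/8$. Sampling in proportion to the absolute entries gives $D=(13/8)^2$, the bound of Theorem 1.

**Table 1.** Coefficients of the sequence-period means, multiplied by 8. Treated cells are in bold, and blank cells are not sampled.

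| | $t=0$ | $t=1$ | $t=2$ | $t=3$ | $t=4$ |
|---|---|---|---|---|---|
| $g=0$ | −5 | **1** | **1** | **1** | **2** |
| $g=1$ | | −1 | | | **1** |
| $g=2$ | | | −1 | | **1** |
| $g=3$ | | | | −1 | **1** |
| Wait-list | 5 | | | | −5 |

Table 2 returns to the main example of Halkiewicz and Alexeev. It has 24 clusters, five periods, $\phi=2$ and at most six starts per period.

**Table 2.** ETI variance for TATE divided by the IT variance of the standard wedge, at the same total sample size. Rollouts list the four steps, then the wait-list. The equal-sampling values are theirs. The last column evaluates Theorems 1 and 2.

| Rollout | Equal sampling | Optimal sampling |
|---|---|---|
| (6, 6, 6, 6) + 0 | 2.27 | 1.31 |
| (6, 6, 2, 6) + 4 | 1.52 | 0.80 |
| Wait-list unrestricted | 1.23, at (6, 6, 1, 0) + 11 | 0.78, at (6, 3, 1, 1) + 13 |

## 8 Discussion

### 8.1 Implications for design

Under the exchangeable model, much of the cost attributed to ETI analysis comes from sampling every cell equally. Optimal plans take control observations just before crossover and at the two ends of the wait-list sequence. A small wait-list can then suffice. In Table 2, four wait-listed clusters achieve almost all the gain available with thirteen.

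### 8.2 Relation to existing work

Under a constant effect, information is known to concentrate near the crossover diagonal and in the far corners of the design (see Hooper and Girling, 2026). The unconstrained end of Theorem 3 belongs to the constant-effect allocation problem of Girling and Watson (2025), and we claim no novelty for that endpoint. Theorem 1(iii) shows that the control side of this pattern persists under time-varying effects. The placement of treated observations changes, and Lemma 2 resolves it.

### 8.3 Limitations

Our optima require control over sampling, and cluster totals can differ severalfold. If all cell sizes must be equal, the lower bounds remain valid but the optimal rollout is not determined here. A plan optimised for one target may also leave other features of the effect curve unidentified.

Additional cluster-period variation preserves unbiasedness and the lower bounds, but it penalises concentrated sampling. Suppose independent cluster-period effects have variance $\sigma_{\rm cp}^2$, and put $k_{\rm cp}=N\sigma_{\rm cp}^2/(G\sigma^2)$. Then (1) gains the term $(k_{\rm cp}G/4)\sum a_{ct}^2$. With fixed cluster effects and horizon four, the dog-leg wedge loses its variance advantage over the standard IT analysis at about $k_{\rm cp}=3.4$. Exact participant-level optima under such correlation, and under decaying correlation, remain open.

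## References

Coffman, E. G., Courcoubetis, C., Garey, M. R., Johnson, D. S., Shor, P. W., Weber, R. R. and Yannakakis, M. (2000). Bin packing with discrete item sizes, part I. *SIAM J. Discrete Math.* 13, 384–402.

Copas, A. J. and Hooper, R. (2020). Cluster randomised trials with different numbers of measurements at baseline and endline: sample size and optimal allocation. *Clin. Trials* 17, 69–76.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23, 255–262.

Gilmore, P. C. and Gomory, R. E. (1961). A linear programming approach to the cutting-stock problem. *Oper. Res.* 9, 849–859.

Girling, A. J. and Hemming, K. (2016). Statistical efficiency and optimal design for stepped cluster studies under linear mixed effects models. *Stat. Med.* 35, 2149–2166.

Girling, A. J. and Watson, S. I. (2025). Optimal allocation of observations in stepped-wedge and other cluster studies with correlated cluster-period effects. *Stat. Med.* 44.

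Halkiewicz, S. M. S. and Alexeev, S. (2026). Adequacy radii for stepped-wedge trials with time-varying effects. arXiv:2610.35853.

Hooper, R. and Bourke, L. (2014). The dog-leg: an alternative to a cross-over design for pragmatic clinical trials in relatively stable populations. *Int. J. Epidemiol.* 43, 930–936.

Hooper, R. and Bourke, L. (2015). Cluster randomised trials with repeated cross sections: alternatives to parallel group designs. *BMJ* 350, h2925.

Hooper, R. and Girling, A. (2026). Optimal designs for incomplete stepped wedge trials. arXiv:2606.04637.

Hussey, M. A. and Hughes, J. P. (2007). Design and analysis of stepped wedge cluster randomized trials. *Contemp. Clin. Trials* 28, 182–191.

Kenny, A., Voldal, E. C., Xia, F., Heagerty, P. J. and Hughes, J. P. (2022). Analysis of stepped wedge cluster randomized trials in the presence of a time-varying treatment effect. *Stat. Med.* 41, 4311–4339.

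Kenny, A., Voldal, E. C., Xia, F., Chan, K. C. G., Heagerty, P. J. and Hughes, J. P. (2025). Factors affecting power in stepped wedge trials when the treatment effect varies with time. arXiv:2503.11472.

Lee, K. M. and Cheung, Y. B. (2024). Cluster randomized trial designs for modeling time-varying intervention effects. *Stat. Med.* 43, 49–60.

Lueker, G. S. (1983). Bin packing with items uniformly distributed over intervals $[a,b]$. *Proc. 24th FOCS*, 289–297.

Pain, S. and Singh, S. P. (2026). Optimal cohort staircase designs. arXiv:2609.13740.

Pebody, L. (2018). Proof of a conjecture of Kleinberg–Sawin–Speyer. *Discrete Analysis*; arXiv:1608.05740.

Wang, B. and Wang, R. (2016). Joint mixability. *Math. Oper. Res.* 41, 808–826.

Watson, S. I., Girling, A. and Hemming, K. (2023). Optimal study designs for cluster randomised trials: an overview of methods and results. *Stat. Methods Med. Res.* 32, 2135–2157.

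Xiong, R., Athey, S., Bayati, M. and Imbens, G. (2024). Optimal experimental design for staggered rollouts. *Management Science* 70; arXiv:1911.03764.

## Appendix A: Proofs

For $s=s_K(\beta)\in[0,\beta]$ and $\eta=\min(1,K\beta)$, substitution in the two cases gives
$$\Psi_K(\beta)=(1+s)^2+K(\beta-s)^2=\frac{(1+\eta\beta)^2}{1+\eta^2/K},\qquad 1+s=\frac{1+\eta\beta}{1+\eta^2/K}. \tag{4}$$

Write $A=\frac12\sum_{c,t}|a_{ct}|$. Applying the Cauchy–Schwarz inequality to (1),
$$D\ge A^2+\frac{kG}4\sum_cr_c^2, \tag{5}$$
with equality exactly when $m_{ct}=N|a_{ct}|/(2A)$ for all cells. The constructions for Theorems 1, 2 and 5 use this plan. They specify sequence-level coefficients $b_{gt}$, which are shared equally among the clusters of sequence $g$. Unspecified coefficients are zero.

**Proof of Lemma 1.** The coefficients sum to zero, so their positive parts sum to $A$. Period invariance and $0\le x_{gt}\le1$ give
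$$\sum_cr_cU_{g(c)}+W^\top y=\sum_{c,t}a_{ct}x_{g(c)t}\le A. \tag{6}$$
Since $\sum_cr_c=0$, we may centre $U$. For finite $k$, two applications of Cauchy–Schwarz yield
$$W^\top y\le A+\Big(Gv_U\sum_cr_c^2\Big)^{1/2}\le\Big(A^2+\frac{kG}4\sum_cr_c^2\Big)^{1/2}\Big(1+\frac{4v_U}k\Big)^{1/2}.$$
Now apply (5). For $k=\infty$, (6) gives $W^\top y\le A\le\sqrt D$ directly.

We record the conditions for equality. It requires $m\propto|a|$, that $x=1$ wherever $a>0$, that $x=0$ wherever $a<0$, and that $A=W^\top y/(1+4v_U/k)$. ∎

**Proof of Lemma 2.** We use the following result (Pebody, 2018, Theorem 4).

> If three probability distributions on $\{0,\dots,\ell\}$ have nonincreasing mass functions and their means sum to $\ell$, then there are random variables with these distributions whose sum equals $\ell$ almost surely.

Let $d^+$ and $d^-$ be the positive and negative parts of $d$. Choose $W_0>W_1$ large enough that $S=\sum_{e=0}^\ell W_e\ge\sum_gd_g^+$. Put $q=(S-\sum_gd_g^+)/(\ell+1)$. On $\{0,\dots,\ell\}$ define
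$$P_1(i)=\frac{d_i^++q}S,\qquad P_2(i)=\frac{W_i}S,\qquad P_3(i)=\frac{d_{\ell-i}^-+q}S .$$
These are probability vectors, because $\sum d^+=\sum d^-$, and each is nonincreasing. Their means sum to
$$\ell+\frac1S\Big(\sum_gg\,d_g+\sum_eeW_e\Big)=\ell .$$

Take a coupling with $X_1+X_2+X_3=\ell$. For $g\le t$ set
$$f(g,t)=S\Pr(X_1=g,\ \ell-X_3=t).$$
Then $\sum_jf(j,j+e)=SP_2(e)=W_e$. Also
$$\sum_{t\ge g}f(g,t)=d_g^++q,\qquad\sum_{j\le g}f(j,g)=d_g^-+q.$$
The diagonal term $f(g,g)$ cancels on subtraction, which gives (3). ∎

**Proof of Theorem 1.** Let $\beta=\bar e/L$ and $\eta=\min(1,K\beta)$.

(i) Take $U_g=\eta g/L$, $V_t=\eta t/L$ and $y_e=1+\eta e/L$. Then $x_{gt}=1$ in treated cells, and $x_{gt}=\eta(g-t)/L\in[0,1]$ in control cells. Moreover $W^\top y=1+\eta\beta$ and $4v_U/k=\eta^2/K$. Lemma 1 and (4) give the bound.

(ii) Put $B=\beta-s\ge0$ and
$$\rho_g=\frac{LB\,n_g(\bar g-g)}{Gv},\qquad d_g=\rho_g+s\big(\mathbf 1\{g=0\}-\mathbf 1\{g=L\}\big).$$
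The vector $d$ is nonincreasing by regularity, or because $B=0$ when $k=\infty$. It sums to zero, and $-\sum_gg\,d_g=LB+Ls=\bar e$. Let $f$ be given by Lemma 2 with $\ell=L$. Define
$$b_{gt}=f(g,t)\quad(t>g),\qquad b_{tt}=-\sum_{j<t}f(j,t)\quad(t\ge1),\qquad b_{00}=-s,\qquad b_{L0}=s.$$

Every column sums to zero. By (3), the exposure weights are $W$ and row $g$ sums to $\rho_g$. The positive coefficients sum to $A=1+s$. Finally $r_c=LB\{\bar g-g(c)\}/(Gv)$, so $(kG/4)\sum_cr_c^2=KB^2$. Equality in (5) gives $D=(1+s)^2+KB^2=\Psi_K(\beta)$.

(iii) Use the equality conditions of Lemma 1. Since $\eta>0$, we have $x_{gt}=0$ only when $t=g$. We have $x_{gt}=1$ only in treated cells and, if $\eta=1$, in cell $(L,0)$. Thus all the negative mass $A$ lies in last control periods, and no positive mass lies there. The treated coefficients are nonnegative and sum to one. The remaining positive mass $A-1$ lies in cell $(L,0)$. By (4), $A=1+s$. The shares follow from $m\propto|a|$. ∎

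**Proof of Proposition 1.** We argue for any certificate in Lemma 1 with $W^\top y>0$. Let $\bar U$ be the mean of $U_{g(c)}$, and put $\xi_c=\bar U-U_{g(c)}$. Consider the submodel
$$\theta=hy,\qquad\mu_t=h\big(\bar U-V_t-\tfrac12\big),\qquad h\in\mathbb R .$$
An outcome in cell $(c,t)$ equals $Q_c+h\chi_{ct}/2+\varepsilon$, where
$$Q_c=\alpha_c+h\xi_c\sim\mathcal N(h\xi_c,\sigma_\alpha^2),\qquad\chi_{ct}=2x_{g(c)t}-1\in[-1,1].$$

Suppose we are given all the $Q_c$ and independent variables $Z_1,\dots,Z_N\sim\mathcal N(h/2,\sigma^2)$. We can then simulate any adaptive trial without knowing $h$. When its $i$th observation is requested from cell $(c,t)$, return
$$Q_c+\chi_{ct}Z_i+(1-\chi_{ct}^2)^{1/2}\varepsilon_i',$$
with a fresh $\varepsilon_i'\sim\mathcal N(0,\sigma^2)$. Given the $Q_c$ and the past, this has the required distribution.

The experiment $(Q,Z)$ has a sufficient statistic distributed as $\mathcal N(h,1/I)$, where
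$$I=\frac N{4\sigma^2}+\frac{Gv_U}{\sigma_\alpha^2}=\frac N{4\sigma^2}\Big(1+\frac{4v_U}k\Big).$$
For fixed cluster effects, set $\alpha_c=-h\xi_c$, so that $Q_c=0$ and the same formula holds with $k=\infty$.

The estimand is $hW^\top y$. Its minimax risk in this normal location problem is $(W^\top y)^2/I$, which is $4\sigma^2/N$ times the bound of Lemma 1. The power bound follows from the Neyman–Pearson lemma for $h=0$ against $h=\delta/W^\top y$. ∎

**Proof of Corollary 1.** Moving one cluster from $g$ to $g\pm1$ changes $Gv$ by $\pm2(g-\bar g)+1-1/G$.

If $1\le g\le\bar g$ and $n_{g-1}<n_g$, the move to $g-1$ is feasible and increases $v$. If $\bar g\le g<L$ and $n_{g+1}<n_g$, the same is true of the move to $g+1$. At a maximiser, $n_g$ is therefore nonincreasing up to $\bar g$ and nondecreasing from $\bar g$ onwards. Hence $n_g(\bar g-g)$ is nonincreasing.

By Theorem 1 this rollout attains its lower bound. No other admissible rollout has a smaller bound, since none has a smaller $K$. ∎

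**Proof of Corollary 2.** Here $v=L(L+2)/12$, $K=3kL/(L+2)$ and $\beta=(L+1)/(2L)$.

First suppose $K\beta\ge1$. By Theorem 1 and (2),
$$\frac D{D_{\rm IT}}=\frac{(3L+1)^2(L-1)}{4L^2(L+1)}\cdot\frac{R(2L+2-LR)}{L+2+2(L-1)R}.$$
We have $(3L+1)^2(L-1)<3L^2(3L-1)$. The ratio is therefore below $7/8$ if
$$6L(3L-1)R^2-2(L+1)(11L+1)R+7(L+1)(L+2)>0 .$$
This quadratic in $R$ has discriminant $-4(L+1)(5L^3+67L^2-107L-1)$, which is negative for $L\ge2$.

On the range $K\beta\le1$, $D$ is affine in $k$ and $D_{\rm IT}$ is concave in $k$. It suffices to check the two endpoints. One was just treated. At $k=0$ we have $D=1$ and $D_{\rm IT}>3/2$. ∎

**Proof of Theorem 2.** (i) Let $\eta=\min(1,K^\circ\beta^\circ)$, and take
$$U_g=\frac{\eta g}\ell,\qquad V_t=\frac{\eta t}\ell+\mathbf 1\{t=L\},\qquad y_e=1+\frac{\eta e}\ell+\mathbf 1\{e=L\}.$$
For $g\le\ell$, control cells have $x_{gt}=\eta(g-t)/\ell\in[0,1]$. Treated cells have $x_{gt}=1$, except that $x_{gL}=0$ for $g\ge1$. Also $W^\top y=(1+w)(1+\eta\beta^\circ)$ and $4v_U/k=\eta^2/K^\circ$. Apply Lemma 1 and (4).

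(ii) Put $s^\circ=(1+w)s_{K^\circ}(\beta^\circ)$ and $B=\bar e/\ell-s^\circ\ge0$. For $0\le g\le\ell$ let
$$\rho_g=\frac{\ell B\,n_g(\bar g-g)}{Gv},\qquad d_g=\rho_g+(s^\circ-w)\big(\mathbf 1\{g=0\}-\mathbf 1\{g=\ell\}\big).$$
Let $W'=(W_1+w,W_2,\dots,W_\ell)$. Both $d$ and $W'$ are nonincreasing, $d$ sums to zero, and
$$-\sum_gg\,d_g=\bar e-\ell w=\sum_eeW'_e.$$

Apply Lemma 2 to $(W',d)$. On periods $1,\dots,\ell$, define $b$ from $f$ as in Theorem 1. Add
$$b_{00}=-s^\circ,\qquad b_{\ell0}=s^\circ,\qquad b_{0L}=w,\qquad b_{\ell L}=-w.$$
The columns sum to zero and row $g$ sums to $\rho_g$. Cell $(\ell,L)$ has exposure 1, so the exposure weights are $W$. Since $A=1+w+s^\circ$,
$$D=(1+w+s^\circ)^2+K^\circ B^2=(1+w)^2\Psi_{K^\circ}(\beta^\circ).$$

(iii) Now $v=(L^2-1)/12$, $w=1/L$ and $K^\circ\bar e/\ell=3k/2$. For finite $k$, the condition $s^\circ\ge w$ reads
$$3k/2-K^\circ/L\ge1+2/L.$$
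Since $(L-2)(L-3)\ge0$, we have $K^\circ/L\le k/2$, so $k\ge2$ suffices. For $k=\infty$, $s^\circ=\bar e/\ell\ge w$. In both cases $s^\circ>0$, so the second branch of $\Psi$ applies and gives the formula. ∎

**Proof of Theorem 3.** The vector $W^\gamma$ is nonincreasing, so Theorem 1(ii) shows that the stated value is attained. The lower bound at $\gamma=0$ is Theorem 1(i).

Let $0<\gamma\le\sqrt{L-1}$, and write $(\zeta-e)_+=ZW_e^\gamma$ with $Z>0$. Since $\Gamma^2=L\lVert W\rVert^2-1$, every admissible $W$ has $\lVert W\rVert\le\lVert W^\gamma\rVert$. Therefore
$$\sum_eW_e\min(e,\zeta)=\zeta-ZW^\top W^\gamma\ge\zeta-Z\lVert W^\gamma\rVert^2=\bar e_\gamma. \tag{7}$$
The last equality holds because $W^\gamma$ is supported on $e<\zeta$. For larger $\gamma$, take $\zeta=1$. The left side of (7) then equals $1=\bar e_\gamma$.

Put $\eta=\min(1,K\bar e_\gamma/L)$, and take $U_g=\eta g/L$, $V_t=\eta t/L$ and $y_e=1+\eta\min(e,\zeta)/L$. Control cells are as in Theorem 1. A cell with exposure $e$ has $x=1-\eta(e-\zeta)_+/L\in[0,1]$. By (7), $W^\top y\ge1+\eta\bar e_\gamma/L$. Lemma 1 and (4) give the lower bound.

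For $\zeta\ge L$ we can write $W_e^\gamma=1/L-b\{e-(L+1)/2\}$, where $b$ ranges over $(0,2/\{L(L-1)\}]$. With $\nu^2=(L^2-1)/12$, this gives $\gamma=bL\nu$ and $\bar e_\gamma=(L+1)/2-bL\nu^2$. The last assertion follows. ∎

**Proof of Theorem 4.** IT-GLS is the unique minimiser of the working variance among period-invariant estimators whose treated coefficients sum to one. This problem is unchanged by permuting clusters within a sequence. It is also unchanged by permuting periods $1,\dots,H$ together with the stepped sequences, since this preserves the size and treatment indicator of every sampled cell.

By uniqueness, the sequence-level coefficients have the following form for some $s$ and $\omega$, with $g=1,\dots,H$:
$$b_{00}=-s,\quad b_{0g}=\frac\omega H,\quad b_{gg}=-\frac\omega H,\quad b_{gL}=\frac{1-\omega}H,\quad b_{L0}=s,\quad b_{LL}=-(1-\omega).$$
Exposure $e\le H$ is observed in cells $(0,e)$ and $(L-e,L)$, so its weight is $1/H$. Exposure $L$ is not observed. This proves (i).

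Each half of each arm has $N/6$ participants. By (1),
$$D=3\{s^2+\omega^2+(1-\omega)^2\}+\frac{3k}4\{(\omega-s)^2+(1-2\omega)^2+(1-\omega-s)^2\}.$$
This is convex and symmetric under $\omega\mapsto1-\omega$, so the minimum has $\omega=1/2$. Minimising over $s$ gives $D=3/2+3k/\{4(k+2)\}$, the stated value. It equals $(1-R/4)\cdot3/(2-R)$. By (2), $D_{\rm IT}(L',k)>3/(2-R)$, since this inequality reduces to $L'R<L'+1$. This proves (ii).

The target has mean exposure $L/2$. Theorem 1(i) with $k=\infty$ gives the lower bound $9/4$, proving (iii). ∎

**Proof of Theorem 5.** Write $\beta=\beta(W)$.

(i) By linear programming duality there is a vector $p$ with $W^\top p=\beta$ and $\pi^\top p\le1$ for every pattern. Deleting items from a pattern leaves a pattern, so we may replace $p$ by its positive part. For $0\le t\le L$ define
$$F(t)=\max\Big\{\pi^\top p:\ \sum_ee\pi_e\le t\Big\}.$$
Then $F$ is nondecreasing with values in $[0,1]$. Appending an item shows that $F(t)\ge F(g)+p_{t-g}$ for $g<t$.

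Let $\eta=\min(1,k\beta)$, and take $U=V=\eta F$ and $y_e=1+\eta p_e$. Control cells have $x_{gt}=\eta\{F(g)-F(t)\}\in[0,1]$. Treated cells have
$$x_{gt}=1-\eta\{F(t)-F(g)-p_{t-g}\}\in[0,1].$$
Since $U$ takes values in $[0,\eta]$, we have $4v_U\le\eta^2$. Lemma 1 and (4) give the bound.

(ii) Take an optimal packing $z$. Lay the items of each pattern end to end, with endpoints $0=t_0<t_1<\dots<t_j\le L$. Add coefficients as follows:

- $z_\pi$ in each cell $(t_{i-1},t_i)$, for $1\le i\le j$;
- $-z_\pi$ in each cell $(t_i,t_i)$, for $1\le i<j$;
- $-z_\pi$ in the wait-list cell $(L,t_j)$.

Finally set $b_{00}=-s$ and $b_{L0}=s$, where $s=s_k(\beta)$. The columns sum to zero, the exposure weights are $W$, and $A=1+s$. Rows $0$ and $L$ sum to $\beta-s$ and $-(\beta-s)$. All other rows sum to zero.

Put one cluster in each of the sequences $1,\dots,L-1$, and split the rest as evenly as possible between sequences $0$ and $L$. Each of these two receives at least $(G-L)/2$ clusters. Hence
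$$D\le(1+s)^2+\frac G{G-L}\,k(\beta-s)^2 .$$
In both branches of $\Psi$ we have $k(\beta-s)^2\le\Psi_k(\beta)/(1+k)$. With (4), this gives the upper bound.

(iii) Choose a rational optimal packing. For $k=\infty$ we have $s=\beta$, so every row of $b$ sums to zero. Write all entries as integer multiples of a common unit. Within each row, pair the positive units with the negative units. Give each pair its own cluster, with one observation in each of its two periods. Then every $r_c=0$ and $m\propto|a|$, so $D=(1+\beta)^2$. ∎

**Proof of Corollary 3.** (i) The dual vector $p_e=e/L$ gives $\beta(W)\ge\bar e/L$. Comparing Theorems 1(ii) and 5(i) at $k=\infty$ gives the reverse inequality.

(ii) A full bin holds $\lfloor L/e\rfloor$ items of length $e$.

(iii) If $2j>L$, every item needs its own bin. Otherwise, pair $e$ with $L-e$ for $j\le e\le L-j$, and put longer items alone. This uses $(L+1)/\{2(L-j+1)\}$ bins. The dual vector with $p_e=0$, $\frac12$ or $1$ according as $e<L/2$, $e=L/2$ or $e>L/2$ has the same value.

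(iv) Items longer than $L/2$ cannot share a bin. If $W_e>0$ for some $e\le L/2$, packing these items in pairs gives $\beta\le1-W_e/2$. When $\beta=1$, the packing into single items is optimal. The construction of Theorem 5(ii) then uses only sequences $0$ and $L$, and with $G/2$ clusters in each it has $D=\Psi_k(1)$. ∎
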